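\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acc}{\mathit{Acc}}

\title{The $aBc$ Lower Bound without Equator Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $aBc$ problem Alice, Bob and Charlie hold $a\in S^{n-1}$, $B\in O_n$ and $c\in S^{n-1}$ with $a^TBc=\pm1$, and must find the sign. Bob and Charlie talk for any number of rounds, after which Alice, who has been silent, reads the transcript and answers. Klauck and Lim proved that, for some constant $\delta>0$, the error is at least $1/5$ if Bob sends at most $\delta^2n^{1/3}$ bits and Charlie at most $10\delta n^{2/3}$. We give a short, self-contained proof. Its one analytic step is a known Brascamp--Lieb inequality on the orthogonal group, which we prove in full by differentiating once along the heat flow.

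For (Borel measurable) public coin protocols in this model we obtain the following.
\begin{enumerate}
\item If Bob sends at most $b$ bits and Charlie at most $k$ bits, then the error is at least $\frac12-\sqrt{b(2k+1)/n}$.
\item In particular the theorem of Klauck and Lim holds with $\delta=1/10$, and error at most $1/3$ requires $b(2k+1)\geq n/36$, however the communication is split.
\end{enumerate}
\end{abstract}

\section{Introduction}

The inner product of two unit vectors can be estimated with very little communication. Klauck and Lim \cite{KL} showed that this changes when a third player inserts an orthogonal matrix between the vectors. Their main result \cite[Theorem 7]{KL} concerns protocols in which Bob, who holds the matrix $B$, interacts with Charlie, who holds $c$, and Alice then decides from $a$ and the transcript whether $a^TBc$ is $1$ or $-1$. It states that $\delta^2n^{1/3}$ bits from Bob and $10\delta n^{2/3}$ bits from Charlie leave error at least $1/5$, for a small constant $\delta$.

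A transcript confines $B$ to a set $M$ and $c$ to a set $R$, and the task is to show that $Bc$ is still nearly uniform. Klauck and Lim find many orthogonal vectors $c_i\in R$ and expose the images $Bc_i$ one at a time. Every exposure restricts the remaining images to an equator. To control this they prove equator sampling theorems for R\'enyi divergences, using spherical harmonics, the Radon transform and hypercontractivity in the manner of Klartag and Regev \cite{KR}. They also need tail bounds for conditional divergences, and an induction that keeps three divergences in check.

We average over all of $R$ at once, and then none of these tools is needed. If $R$ has measure $2^{-k}$, a random $c\in R$ has second moment $O((k+1)/n)$ in every direction. This is all we use about $R$. It implies that the average of a function over a randomly rotated copy of $R$ obeys the same exponential moment bound as an average over $m\approx n/(k+1)$ independent uniform points. Conditioning on an event of probability $2^{-b}$ shifts such an average of a bounded function by $O(\sqrt{b/m})$. Applied to Alice's decision function, this is the lower bound. It comes out for all $b$ and $k$, and so matches the protocol of \cite{KL} along its whole tradeoff. The only results we quote are the inequalities of Jensen and Cauchy--Schwarz, Hoeffding's lemma, and textbook facts about the heat equation on the sphere.

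The exponential moment bound (Lemma \ref{lem:sample}) is not new. For finite families of vectors and the group $SO_n$ it is a special case of a Brascamp--Lieb inequality of Barthe, Cordero-Erausquin, Ledoux and Maurey \cite[Theorem 6 and Proposition 9]{BCLM}. Our proof is their argument written in coordinates, and it follows the heat flow method of Carlen, Lieb and Loss \cite{CLL}. The second moment bound is folklore. The general plan of setting the many directions in one side of a rectangle against the entropy of the other side is that of \cite{KL}, and appears earlier in the work of Chakrabarti and Regev \cite{CR}. What we contribute is the observation that this inequality, applied to the uniform distribution on Charlie's set, replaces the whole machinery described above.

Two other lines of work are close. Ellis, Kindler, Lifshitz and Minzer \cite[Theorem 2.3]{EKLM} showed that $Bc$ is nearly uniform when $M\subseteq SO_n$ and $R$ both have measure at least $e^{-\gamma\sqrt n}$, for a small constant $\gamma$. They rely on representation theory and on level-$d$ inequalities for compact Lie groups, which were applied to communication complexity in \cite{AGL}. That theorem does not cover the sets of measure $e^{-\Theta(n^{2/3})}$ that arise here, although its method may well extend to them.

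Secondly, for even $n$ the vector-in-subspace problem is the case of $aBc$ in which $a=c$ and $B$ is the reflection in a subspace of dimension $n/2$. The bounds $\Omega(n^{1/3})$ of Klartag and Regev \cite{KR} and $\Omega(\sqrt n)$ of Wang \cite{Wang} therefore apply to the \emph{total} communication for $aBc$, even if Alice speaks. This special case cannot yield the theorem of Klauck and Lim, because Raz's protocol \cite{Raz} solves it with $O(\sqrt n)$ bits from Charlie and one bit from Bob.

\section{Preliminaries}

\subsection{The Sphere and the Orthogonal Group}

Throughout, $n\geq2$. We write $\sigma$ for the uniform probability measure on the unit sphere $S^{n-1}$, and $\mu$ for the Haar probability measure on the orthogonal group $O_n$. If $B\sim\mu$, then $Bc\sim\sigma$ for every fixed unit vector $c$. All sets and functions, including those that make up a protocol, are Borel measurable, as in \cite{KL}.

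\subsection{The Laplacian and the Heat Flow}

For $i<j$ let $E_{ij}=e_ie_j^T-e_je_i^T$, so that $e^{\theta E_{ij}}$ is a rotation of the $(i,j)$-plane. For a smooth function $f$, either on $S^{n-1}$ or on $O_n$, put
\[
L_{ij}f(x)=\frac{d}{d\theta}f\big(e^{\theta E_{ij}}x\big)\Big|_{\theta=0},\qquad
\Delta f=\sum_{i<j}L_{ij}^2f,\qquad
\Gamma(f)=\sum_{i<j}(L_{ij}f)^2 .
\]
Rotations preserve $\sigma$ and $\mu$, so $L_{ij}f$ always has integral $0$, and hence so does $\Delta f$. The chain rule gives
\begin{equation}\label{eq:chain}
\Delta e^f=e^f\big(\Delta f+\Gamma(f)\big).
\end{equation}
On the sphere $\Delta$ is the usual spherical Laplacian. If $w\perp x$ is the gradient of $f$ at $x\in S^{n-1}$, then
\begin{equation}\label{eq:grad}
L_{ij}f(x)=w_ix_j-w_jx_i,\qquad \Gamma(f)(x)=|w|^2|x|^2-\langle w,x\rangle^2=|w|^2 .
\end{equation}

\begin{fact}[Heat flow, see {\cite[Chapter VI]{Chavel}}]\label{fact:heat}
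For every smooth $u_0>0$ on $S^{n-1}$, the equation $\partial_tu_t=\Delta u_t$ has a smooth positive solution on $[0,\infty)\times S^{n-1}$ starting at $u_0$. As $t\to\infty$, $u_t$ converges uniformly to the constant $\int u_0\,d\sigma$.
\end{fact}

\subsection{The Inequalities of Jensen and Hoeffding}

Let $Z$ be a bounded random variable and $A$ an event of positive probability. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E[Z\mid A]\leq\ln\E[e^Z\mid A]\leq\ln\E e^Z+\ln\frac1{\Pr[A]} .
\end{equation}
Hoeffding's lemma \cite{Hoeffding} states that if $|Z|\leq1$, then for all real $\lambda$
\begin{equation}\label{eq:hoeffding}
\ln\E e^{\lambda Z}\leq\lambda\,\E Z+\lambda^2/2 .
\end{equation}

\section{The Problem}

The inputs of Alice, Bob and Charlie are $a\in S^{n-1}$, $B\in O_n$ and $c\in S^{n-1}$ respectively. It is promised that $a=\pm Bc$, and the required output is the sign $a^TBc$.

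A deterministic protocol of type $C\leftrightarrow B\to A$ is a two-party protocol tree for Bob and Charlie, together with a function $\Acc_\pi:S^{n-1}\to\{-1,1\}$ for each transcript $\pi$. Alice outputs $\Acc_\pi(a)$. The pairs $(B,c)$ that produce $\pi$ form a rectangle $M_\pi\times R_\pi\subseteq O_n\times S^{n-1}$. A public coin protocol is a distribution on deterministic protocols, and its error is the worst case over promised inputs. Bits are counted in the worst case and summed over all rounds.

We write $R^{C\leftrightarrow B\to A}(aBc)$ for the least transcript length that allows error at most $1/3$. Its analogue for one-way protocols, with one message from Charlie to Bob and one from Bob to Alice, is $R^{C\to B\to A}(aBc)$.

\section{Sampling by a Random Rotation}

In this section we show that $Bc$ is nearly uniform when $B$ and $c$ are drawn independently from large sets. We begin with the one property of Charlie's set that we need.

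\begin{defn}[Spread]
Let $m>0$ be real. A random unit vector $c$ is $m$-spread if $\E\langle v,c\rangle^2\leq|v|^2/(2m)$ for all $v\in\mathbb{R}^n$.
\end{defn}

\begin{lem}\label{lem:spread}
If $\sigma(R)>0$, then a uniformly random $c\in R$ is $m$-spread for
\[
m=\frac{n}{8\ln(\sqrt2/\sigma(R))}.
\]
\end{lem}

\begin{proof}
Let $|v|=1$. Write a standard Gaussian vector in $\mathbb{R}^n$ as $g=rx$, where $x\sim\sigma$ is independent of $r=|g|$ and $\E r^2=n$. Jensen's inequality in $r^2$ gives
\[
\E\, e^{n\langle v,x\rangle^2/4}\leq\E\, e^{\langle v,g\rangle^2/4}=\sqrt2 .
\]
By \eqref{eq:jensen}, applied to the event $x\in R$, we get $\frac n4\E\langle v,c\rangle^2\leq\ln(\sqrt2/\sigma(R))$.
\end{proof}

Next is the Brascamp--Lieb inequality of \cite{BCLM}, in the form we need. For integer $m$ it would be an equality if $\E_c\,\varphi(Bc)$ were replaced by the average of $\varphi$ over $m$ independent uniform points.

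\begin{lem}\label{lem:sample}
If $c$ is $m$-spread and $\varphi:S^{n-1}\to\mathbb{R}$ is smooth, then
\[
\int_{O_n}e^{m\,\E_c\varphi(Bc)}\,d\mu(B)\leq\Big(\int_{S^{n-1}}e^{\varphi}\,d\sigma\Big)^m .
\]
\end{lem}

\begin{proof}
Let $e^{\varphi_t}$ be the heat flow started at $e^\varphi$ (Fact \ref{fact:heat}). By \eqref{eq:chain} we have $\partial_t\varphi_t=\Delta\varphi_t+\Gamma(\varphi_t)$. Define
\[
F_t(B)=m\,\E_c\,\varphi_t(Bc).
\]
All functions are smooth and the spaces are compact, so we may differentiate under expectations. Since $(e^{\theta E_{ij}}B)c=e^{\theta E_{ij}}(Bc)$, we have $L_{ij}F_t(B)=m\,\E_c\,(L_{ij}\varphi_t)(Bc)$, and likewise for $\Delta$. Therefore
\begin{equation}\label{eq:evolve}
\partial_tF_t(B)=\Delta F_t(B)+m\,\E_c\,\Gamma(\varphi_t)(Bc).
\end{equation}

We claim that the last term is at least $\Gamma(F_t)(B)$. Fix $t$ and $B$. Let $x=Bc$, which is again $m$-spread, and let $w$ be the gradient of $\varphi_t$ at $x$. Consider the vectors $y_i=\E_c[w_ix]$, with coordinates $y_{ij}=\E_c[w_ix_j]$. By Cauchy--Schwarz,
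\[
|y_i|^4=\big(\E_c[w_i\langle y_i,x\rangle]\big)^2\leq\E_c[w_i^2]\cdot\frac{|y_i|^2}{2m},
\]
so $|y_i|^2\leq\E_c[w_i^2]/(2m)$. With \eqref{eq:grad} this proves the claim:
\[
\Gamma(F_t)(B)=m^2\sum_{i<j}(y_{ij}-y_{ji})^2\leq2m^2\sum_i|y_i|^2\leq m\,\E_c|w|^2=m\,\E_c\,\Gamma(\varphi_t)(Bc).
\]

Now \eqref{eq:evolve}, the claim and \eqref{eq:chain} give
\[
\frac d{dt}\int e^{F_t}\,d\mu\geq\int e^{F_t}\big(\Delta F_t+\Gamma(F_t)\big)\,d\mu=\int\Delta e^{F_t}\,d\mu=0 .
\]
At $t=0$ the integral $\int e^{F_t}d\mu$ is the left side of the lemma. As $t\to\infty$ it tends to the right side, because $\varphi_t$ converges uniformly to $\ln\int e^\varphi d\sigma$.
\end{proof}

\begin{theorem}\label{thm:mix}
Let $B$ and $c$ be independent and uniform on sets $M\subseteq O_n$ and $R\subseteq S^{n-1}$ of positive measure. Then for every Borel function $h:S^{n-1}\to[-1,1]$,
\[
\E\,h(Bc)-\int h\,d\sigma\leq\frac4{\sqrt n}\sqrt{\ln\frac1{\mu(M)}\cdot\ln\frac{\sqrt2}{\sigma(R)}} .
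\]
\end{theorem}

\begin{proof}
The law of $Bc$ is at most $\sigma/\mu(M)$, so the left side is continuous in $h\in L^1(\sigma)$. We may thus assume that $h$ is smooth. Take $m$ from Lemma \ref{lem:spread} and let $\lambda>0$. Apply \eqref{eq:jensen} on $O_n$, to the function $B\mapsto m\lambda\,\E_c\,h(Bc)$ and the event $M$. By Lemma \ref{lem:sample} with $\varphi=\lambda h$, and then by \eqref{eq:hoeffding},
\[
m\lambda\,\E\,h(Bc)\leq m\ln\int e^{\lambda h}d\sigma+\ln\frac1{\mu(M)}
\leq m\lambda\int h\,d\sigma+\frac{m\lambda^2}2+\ln\frac1{\mu(M)} .
\]
Dividing by $m\lambda$ and optimizing over $\lambda$ gives $\E\,h(Bc)-\int h\,d\sigma\leq\sqrt{\frac2m\ln\frac1{\mu(M)}}$, which is the stated bound.
\end{proof}

\begin{remark}
If $\mu(M),\sigma(R)\geq2^{-\delta\sqrt n}$ and $\delta\sqrt n\geq1$, then by Theorem \ref{thm:mix} the law of $Bc$ is within total variation distance $2\delta$ of uniform. This gives a short solution to the fourth open problem of \cite{KL}, which also follows from \cite[Theorem 2.3]{EKLM}.
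\end{remark}

\section{The Lower Bound on $R^{C\leftrightarrow B\to A}(aBc)$}

It remains to average Theorem \ref{thm:mix} over the rectangles of a protocol. The hard distribution is the natural one: draw $B\sim\mu$, $c\sim\sigma$ and a uniform sign $s$ independently, and give Alice $a=sBc$. The correct answer is $s$.

\begin{theorem}\label{thm:main}
Consider a public coin protocol of type $C\leftrightarrow B\to A$ for $aBc$, with any number of rounds, in which Bob sends at most $b$ bits and Charlie at most $k$ bits. Its error under the hard distribution, and hence its worst case error, is at least
\[
\frac12-\sqrt{\frac{b(2k+1)}{n}} .
\]
\end{theorem}

\begin{proof}
By fixing the coins we may assume that the protocol is deterministic. Let $\epsilon$ be its error under the hard distribution and $\Pi=\Pi(B,c)$ its transcript. Put
\[
h_\pi(x)=\frac{\Acc_\pi(x)-\Acc_\pi(-x)}2 .
\]
This function has values in $[-1,1]$, and it has integral $0$ because it is odd. Since $s$ is independent of $(B,c)$,
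\[
1-2\epsilon=\E\big[s\cdot\Acc_\Pi(sBc)\big]=\E\,h_\Pi(Bc).
\]
Conditioned on a transcript $\pi$ of positive probability, $B$ and $c$ are independent and uniform on $M_\pi$ and $R_\pi$. So Theorem \ref{thm:mix}, followed by Cauchy--Schwarz over $\Pi$, yields
\[
1-2\epsilon\leq\frac4{\sqrt n}\sqrt{\E\ln\frac1{\mu(M_\Pi)}\cdot\E\ln\frac{\sqrt2}{\sigma(R_\Pi)}} .
\]

Once $c$ is fixed, the protocol branches only when Bob speaks. The sets $M_\pi$ of the transcripts that can still occur therefore partition $O_n$ into at most $2^b$ parts. The expectation of $\ln(1/\mu(M_\Pi))$ over $B$ is the entropy of this partition, and is at most $b\ln2$. Fixing $B$ instead shows that $\E\ln(1/\sigma(R_\Pi))\leq k\ln2$. As $\sqrt2\ln2<1$, we conclude that
\[
1-2\epsilon\leq4\ln2\,\sqrt{\frac{b(k+1/2)}n}\leq2\sqrt{\frac{b(2k+1)}n}.\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Theorem 7]{KL}}]
Let $0<\delta\leq1/10$. A protocol of type $C\leftrightarrow B\to A$ for $aBc$ in which Bob sends at most $\delta^2n^{1/3}$ bits and Charlie at most $10\delta n^{2/3}$ bits has error greater than $1/5$.
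\end{corollary}

\begin{proof}
Here $b\leq n^{1/3}/100$ and $2k+1\leq3n^{2/3}$, so the error is at least $1/2-\sqrt{3/100}>0.32$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
In the setting of Theorem \ref{thm:main}, error at most $1/3$ requires $b(2k+1)\geq n/36$. In particular,
$R^{C\to B\to A}(aBc)\geq R^{C\leftrightarrow B\to A}(aBc)=\Omega(\sqrt n)$.
\end{corollary}

\section{Conclusion}

For $k$ between a sufficiently large constant and $n/4$, the one-way protocol of \cite[Section 5.1]{KL} uses $O(k)$ bits from Charlie and $O(n/k)$ bits from Bob. By Corollary \ref{cor:tradeoff} this tradeoff is optimal up to constant factors, even if Bob and Charlie interact.

The streaming bound of \cite{KL} follows as well. Suppose that an algorithm with $S$ bits of memory and error at most $1/3$ makes $p\geq1$ passes over $c$ and $q\geq1$ passes over $B$, in any order, and reads $a$ only afterwards. The players can simulate it by announcing the memory state after each pass, with $k=pS$ and $b=qS$. Hence $S=\Omega(\sqrt{n/(pq)})$. This is the geometric mean of the two terms in the bound $\Omega(\min\{n^{2/3}/p,\,n^{1/3}/q\})$ of \cite{KL}.

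\section{Open Problems}

\begin{enumerate}
\item What is the tradeoff between the communication of the three players if Alice may also speak?
\item For a single pass in the order $c,B,a$, the space complexity of $aBc$ lies between $\Omega(\sqrt n)$ and the $O(\sqrt n\log n)$ of \cite{KL}. Is the logarithm necessary?
\end{enumerate}

\end{document}
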